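# ON THE SYMMETRY OF THE BEST LOW MULTILINEAR RANK APPROXIMATION OF GAUSSIAN SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Banach, a symmetric tensor has a symmetric best rank-one approximation. Experiments have long suggested that the same usually holds for multilinear rank $(R,\dots,R)$. We prove this for Gaussian symmetric tensors of fixed order $d\ge3$ and large dimension $n$, when $R\le n^\gamma$ with $\gamma<1/\max(d,4)$. With probability at least $1-e^{-cn/R}$, the best approximation is exactly symmetric, and so is every stationary point with nearly optimal value. One may also add any symmetric signal of multilinear rank at most $R$ whose nonzero multilinear singular values exceed $CR^{3/2}\sqrt n$. The main tool is a new Gaussian comparison inequality on the Stiefel manifold. For pure noise of order $d\ge4$ and ranks with $R^{d-2}\ge Cn\min(R,n-R)$, we show that with high probability every fixed point of higher-order orthogonal iteration is symmetric, and that the symmetric version of the iteration converges from every starting point.

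**Key words.** multilinear algebra, symmetric tensor, multilinear rank, Banach's theorem, random tensor, Gaussian comparison.

**AMS subject classifications.** 15A69, 60G15, 65F99

## 1. Introduction

Low multilinear rank approximation compresses a tensor by projecting each mode onto a subspace. It is a standard tool for dimensionality reduction in signal processing and statistics, where the data are often symmetric. The usual algorithm, higher-order orthogonal iteration (HOOI) [8], keeps a separate subspace for each mode. Symmetric algorithms, such as the quasi-Newton method of [21] and the Jacobi method of [14], use a single subspace. One would like to know whether anything is lost by doing so.

For rank one nothing is lost, by Banach's theorem [3, 10]. For higher ranks, Ishteva, Absil and Van Dooren [14] asked whether the best approximation is symmetric and whether HOOI converges to a symmetric solution. They noted that experiments suggest so, although the analogous statement fails for cyclically symmetric tensors. The first question appears for arbitrary order in [11, §8.3], and [4, Remark 3.1] summarizes the evidence by saying that the best approximation can usually be chosen symmetric. Banach's theorem also fails for orthogonal approximations [16]. Perturbation arguments apply when the data are close to a tensor of multilinear rank exactly $R$. We know of no general result for $R\geq2$ when part of the approximation is fitted to noise.

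In this paper we prove that the empirical observation is correct in the Gaussian model. Theorem 3.1 covers every order $d\ge3$ and all ranks up to a fixed power of the dimension. It includes pure noise, as well as strong signals whose rank has been overestimated. The conclusion is exact equality of the $d$ optimal subspaces. In particular, for each fixed $R$, Banach's theorem extends to multilinear rank $R$ for all but an exponentially small fraction of the symmetric tensors of unit norm. Theorem 3.2 treats pure noise at large ranks when $d\ge4$. There the second question of [14] also has a positive answer: whenever HOOI converges, its limit is symmetric.

For rank one, the optimal value is the ground state energy of the spherical $d$-spin glass, which is known precisely [2, 6, 23]. Related bounds for nonsymmetric tensors are in [7]. Our upper bound uses Guerra's interpolation [13], in the exponential form of the Slepian–Gordon comparison (see [22]). For frames of several vectors this comparison is obstructed by the skew-symmetric part of the overlap between two frames. Panchenko [18] showed, through the Ghirlanda–Guerra identities [12], that such overlaps become asymptotically symmetric after a perturbation. We obtain an explicit estimate from rotational invariance, and this allows the rank to grow polynomially. The lower bound uses Chatterjee's link between small variance and multiple peaks [5]. The convergence part of Theorem 3.2 uses the convexity argument of Kofidis and Regalia [15].

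Section 2 formulates the problem and Section 3 states the results. Section 4 gives two examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Basic definitions and notation

All tensors are real and have a fixed order $d\ge3$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$. We write $X_{(j)}$ for the mode-$j$ matrix representation of $\mathcal X$ and $\bullet_j$ for the mode-$j$ product. We abbreviate $\mathcal X\bullet_1M_1\cdots\bullet_dM_d$ to $\mathcal X\bullet(M_1,\dots,M_d)$, or to $\mathcal X\bullet M$ if all the matrices equal $M$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Projectors are orthogonal, and $P^\perp=I-P$. The Stiefel manifold $St(k,n)$ consists of the $n\times k$ matrices with orthonormal columns.

The *support* of $\mathcal X$ is the smallest subspace $H$ with $\mathcal X\in H^{\otimes d}$, and its *width* is $\dim H$. Let $\operatorname{sym}$ be the projection onto symmetric tensors of order $d$, and let $\Pi$ be the corresponding projection in order $d-1$. Then

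$$(\operatorname{sym}\mathcal X)_{(1)}=\frac1d\sum_{j=1}^dX_{(j)}\Pi. \tag{2.1}$$

### 2.2. The general problem

Let $\mathcal A\in(\mathbb R^n)^{\otimes d}$ be symmetric. We minimize $\|\mathcal A-\mathcal X\|$ over all tensors $\mathcal X$, symmetric or not, with $\operatorname{rank}X_{(j)}\le R$ for every $j$. The solutions are the tensors $\mathcal X=\mathcal A\bullet(P_1,\dots,P_d)$ for which the rank-$R$ projectors $P_j$ maximize

$$g(P_1,\dots,P_d)=\|\mathcal A\bullet(P_1,\dots,P_d)\|^2=\|\mathcal A\|^2-\|\mathcal A-\mathcal X\|^2 .$$

Let $U_j$ be the range of $P_j$. A tuple is a stationary point of $g$ if and only if

$$\langle\mathcal A,\mathcal X\bullet_j\Theta\rangle=0\quad\text{for all }j\text{ and all }\Theta=P_j^\perp\Theta P_j. \tag{2.2}$$

We call the tuple *symmetric* if $P_1=\dots=P_d$. In that case $\mathcal X$ is symmetric.

### 2.3. Higher-order orthogonal iteration

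HOOI maximizes $g$ over one projector at a time. Its fixed points are the tuples in which each $P_j$ is optimal given the others. They include all limits of HOOI. They also include all local maximizers of $g$, since every local maximizer of $P\mapsto\operatorname{tr}(PM)$ among rank-$R$ projectors is global. *Symmetric HOOI* replaces $P$ by a maximizer of $g(\cdot,P,\dots,P)$. It can fail to converge [14, §4.2].

### 2.4. The Gaussian model

Let $\mathcal G$ be the symmetrization of a tensor with independent $N(0,1)$ entries. It is a standard Gaussian vector in the space of symmetric tensors, so $\mathcal G/\|\mathcal G\|$ is uniform on the unit sphere of that space. Put

$$f(u)=u+\frac{du}{e^u-1},\qquad E_0^2=\min_{u\ge0}f(u)=f(\ell).$$

The function $f$ is convex, $f(0)=d$ and $\ell>0$. Moreover $E_0^2>2$, because $f(u)>u\coth(u/2)\ge2$. We will use the constants

$$z_0=e^\ell-1,\qquad \alpha=\ell/E_0^2=(1+d/z_0)^{-1}\in(0,1).$$

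The number $E_0$ is the ground state energy of the spherical $d$-spin model [2, 6]. For $d=3$ it is about $1.657$. We need the following theorem of Subag and Zeitouni [23]. If $M=\max_{\|x\|=1}\langle\mathcal G,x^{\otimes d}\rangle$, then for a constant $\kappa_d$,

$$\sqrt n\,M-E_0n+\kappa_d\log n\quad\text{converges in distribution.} \tag{2.3}$$

## 3. Main results

### 3.1. Small and large ranks

**Theorem 3.1.** *Let $d\ge3$ and $0<\gamma<1/\max(d,4)$. There are $c,C>0$ and $n_0=n_0(d,\gamma)$ with the following property. Let $n\ge n_0$ and $1\le R\le n^\gamma$. Let $\mathcal S$ be a deterministic symmetric tensor, possibly zero, such that $\operatorname{rank}S_{(1)}\le R$ and all nonzero singular values of $S_{(1)}$ are at least $CR^{3/2}\sqrt n$. Put $\mathcal A=\mathcal S+\mathcal G$. Then, with probability at least $1-e^{-cn/R}$,*

*(a) every stationary point of $g$ with value at least $\max g-cn$ is symmetric;*

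*(b) the best rank-$(R,\dots,R)$ approximation of $\mathcal A$ is unique and symmetric.*

**Theorem 3.2.** *Let $d\ge4$ and $\mathcal A=\mathcal G$. There is $C>0$ such that, with probability at least $1-e^{-n}$, the following hold for all $1\le R<n$ with $R^{d-2}\ge Cn\min(R,n-R)$.*

*(a) Every fixed point of HOOI is symmetric. In particular, so is every best rank-$(R,\dots,R)$ approximation.*

*(b) From every starting point, symmetric HOOI is monotone and converges to a fixed point.*

Remarks:

- For $d\ge5$, Theorem 3.2 covers all $R\ge Cn^{1/(d-3)}$. For $d=4$ it covers $R\ge(1-c)n$.
- For $\mathcal S=0$, the proof of Theorem 3.1 also gives $\max g/n-RE_0^2\to0$ in probability.
- Theorem 3.1 does not assert that an algorithm finds a nearly optimal point.

### 3.2. Main idea

Since $\mathcal G$ is symmetric, it sees only the symmetric part of a candidate $\mathcal X$. However, $\operatorname{sym}\mathcal X$ can have width $dR$, and this extra freedom might allow a better fit. We bound the fit by a sum over the singular values of $(\operatorname{sym}\mathcal X)_{(1)}$. For symmetric tensors of width $R$ the optimum of this bound is attained, up to an additive $o(n)$. A deterministic inequality shows that the extra singular values gain less than the nonsymmetric part of $\mathcal X$ costs. Nearly optimal points are therefore nearly symmetric. The same bound then controls the residual, and stationarity turns approximate symmetry into exact symmetry.

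## 4. Examples

### 4.1. An overestimated rank

Take $d=3$, $R=2$ and $\mathcal S=\tau v^{\otimes3}$, where $\|v\|=1$ and $\tau$ is a large constant multiple of $\sqrt n$. The singular values of $G_{(1)}$ have order $n$, and the signal is far below the threshold $n^{3/4}$ at which it becomes visible in $A_{(1)}$ [24]. The second direction of the approximation is fitted to noise. A perturbation argument based on a singular value gap of $A_{(1)}$ is therefore unavailable, but Theorem 3.1 applies.

### 4.2. Failure of the classical comparison

For unit vectors, $1-\langle x,y\rangle^d\le d(1-\langle x,y\rangle)$. This inequality compares the rank-one problem with a linear Gaussian process. Now let $\mathcal T$ be the normalized real part of $(e_1+ie_2)^{\otimes d}$, and let $Q$ be a plane rotation by $\theta$. Then $\langle\mathcal T,\mathcal T\bullet Q\rangle=\cos d\theta$. The analogous inequality would be $1-\cos d\theta\le d(1-\cos\theta)$, which is false by a factor close to $d$ for small $\theta$. Lemma 5.1 removes this obstruction.

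## 5. Proofs

Lemma 5.1 is the comparison inequality. With the elementary Lemma 5.2, it gives a uniform upper bound (Lemma 5.3) and a matching lower bound (Lemma 5.4). Lemmas 5.5 and 5.6 are deterministic. Theorem 3.1 combines these results. The proof of Theorem 3.2 is independent of them.

### 5.1. A comparison inequality

**Lemma 5.1.** *Let $s\ge0$, $k\ge1$, $s+k\le n$, and let $\mathcal T$ be a symmetric tensor on $\mathbb R^{s+k}$. Let $\rho$ be the trailing $k\times k$ block of $T_{(1)}T_{(1)}^T$. For $V\in St(k,n-s)$ put $H(V)=\langle\mathcal G,\mathcal T\bullet(I_s\oplus V)\rangle$. Let $\lambda,\delta>0$ satisfy $\delta^3\ge d^2(k-1)/\lambda^2$, and put $\rho'=(d+\delta)\rho+\delta^2I$. Then, for every positive definite $k\times k$ matrix $K$,*

$$\log\mathbb E\,e^{\lambda\max H}\le\frac{\lambda^2}2\Big(\|\mathcal T\|^2+\operatorname{tr}(\rho'-d\rho)+\operatorname{tr}(\rho'K^{-1})\Big)+\frac n2\log\det(I+K).$$

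*Proof.* After a rotation we may assume $\rho=\operatorname{diag}(\rho_i)$.

*Step 1: increments.* We have $\mathbb E H(V)H(V')=\xi(Q)$, where $Q=V^TV'$ is a contraction and $\xi(Q)=\langle\mathcal T,\mathcal T\bullet(I_s\oplus Q)\rangle$. Write $Q=Q_0+Q_1$ with $Q_0$ symmetric and $Q_1$ skew-symmetric. Diagonalize $Q_0$ and use $1-\prod q_j\le\sum(1-q_j)$ for $q_j\in[-1,1]$. This gives $\xi(I)-\xi(Q_0)\le d\sum_i\rho_i(1-Q_{ii})$.

The function $x\mapsto\xi(Q_0+xQ_1)$ is even, since $\xi(Q)=\xi(Q^T)$. For $|x|\le1$ its argument is a contraction. By Cauchy–Schwarz, its second derivative is at most $d(d-1)\operatorname{tr}(\rho Q_1^TQ_1)$ in absolute value. Hence

$$\xi(I)-\xi(Q)\le d\sum_i\rho_i(1-Q_{ii})+\frac{d^2}8\sum_{i\ne l}\rho_i(Q_{il}-Q_{li})^2. \tag{5.1}$$

*Step 2: interpolation.* Fix $\beta>\lambda$ and put $m=\lambda/\beta$. For $t\in[0,1]$ let

$$v_i=(1-t)d\rho_i+\sqrt{1-t}\,(\delta\rho_i+\delta^2),\qquad b_i=\beta\sqrt{v_i}.$$

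Let $w_1,\dots,w_k\in\mathbb R^{n-s}$ be standard Gaussian vectors, independent of each other and of $\mathcal G$. Denote the columns of $V$ by $V_i$, and integrate with respect to the uniform probability measure to define

$$\Xi_t=\int\exp\Big(\beta\sqrt t\,H(V)+\sum_ib_i\langle w_i,V_i\rangle\Big)dV,\qquad\psi(t)=\log\mathbb E\,\Xi_t^m .$$

Let $\mu(\cdot)$ denote the average over independent samples $V^1,V^2,V^3$ from the normalized integrand, and let $Q=(V^1)^TV^2$. Write $\mathbb E'(\cdot)=\mathbb E(\Xi_t^m\,\cdot)/\mathbb E\,\Xi_t^m$ and $\chi_i=1-(1-m)\mathbb E'\mu(Q_{ii})>0$. For $0<t<1$, Gaussian integration by parts gives

$$\mathbb E'\mu(\langle w_i,V_i\rangle)=b_i\chi_i,\qquad \psi'(t)=\frac{m\beta^2}2\Big(\xi(I)-(1-m)\mathbb E'\mu(\xi(Q))+\sum_iv_i'\chi_i\Big). \tag{5.2}$$

*Step 3: the skew part is small.* Fix $i\ne l$, and put

$$h(V)=b_i\langle w_l,V_i\rangle-b_l\langle w_i,V_l\rangle,\qquad J(V,V')=\langle V_i,V_l'\rangle-\langle V_l,V_i'\rangle .$$

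A rotation of the pair $(w_i,w_l)$ leaves $\mathbb E\,\Xi_t^m$ unchanged. The first derivative of the exponent with respect to the angle is $h$, and the second is $-b_i\langle w_i,V_i\rangle-b_l\langle w_l,V_l\rangle$. Differentiating $\mathbb E\,\Xi_t^m$ twice and using (5.2), we find

$$\mathbb E'\big[\mu(h^2)-\mu(h)^2\big]\le\mathbb E'\big[\mu(h^2)-(1-m)\mu(h)^2\big]=b_i^2\chi_i+b_l^2\chi_l. \tag{5.3}$$

Write $J_{pq}=J(V^p,V^q)$ and $\bar J(V)=\mu(J(V,\cdot))$. Since $J$ is antisymmetric, $\mu(\bar J)=0$ and

$$0\le\mu\big((J_{12}-\bar J(V^1)+\bar J(V^2))^2\big)=\mu(J_{12}^2)-2\mu(\bar J^2).$$

Also $\mu(J_{12}J_{13})=\mu(\bar J^2)$. Integrating by parts in $w_i,w_l$, and using $J_{11}=0$, we obtain

$$\mathbb E'\mu\big(J_{12}h(V^1)\big)=b_ib_l\,\mathbb E'\mu\big(J_{12}^2-(2-m)J_{12}J_{13}\big)\ge\frac m2\,b_ib_l\,\mathbb E'\mu(J_{12}^2).$$

The left side equals $\mathbb E'\mu(\bar J\,(h-\mu(h)))$. Cauchy–Schwarz and (5.3) now yield

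$$\mathbb E'\mu\big((Q_{il}-Q_{li})^2\big)\le\frac{2(b_i^2\chi_i+b_l^2\chi_l)}{m^2b_i^2b_l^2}=\frac2{\lambda^2}\Big(\frac{\chi_i}{v_l}+\frac{\chi_l}{v_i}\Big). \tag{5.4}$$

*Step 4: conclusion.* We have $v_l\ge\delta^2\sqrt{1-t}$ and $v_i\ge\delta\rho_i\sqrt{1-t}$. By (5.4), the $\mathbb E'\mu$-average of the last term in (5.1) is at most

$$\frac{d^2(k-1)}{4\lambda^2\sqrt{1-t}}\sum_i\chi_i\Big(\frac{\rho_i}{\delta^2}+\frac1\delta\Big)\le\sum_i\chi_i\,\frac{\delta\rho_i+\delta^2}{2\sqrt{1-t}}=\sum_i\chi_i(-v_i'-d\rho_i).$$

Insert (5.1) into (5.2), and note that $(1-m)\mathbb E'\mu(1-Q_{ii})=\chi_i-m$. All terms in $\chi_i$ cancel, leaving

$$\psi'(t)\le\frac{\lambda^2}2\big(\|\mathcal T\|^2-d\operatorname{tr}\rho\big).$$

To bound $\psi(0)$, put $W=[w_1,\dots,w_k]$ and $B=K(I+K)^{-1}$. For every $V$,

$$\lambda\operatorname{tr}(W^TV\rho'^{1/2})\le\tfrac12\operatorname{tr}(WBW^T)+\tfrac{\lambda^2}2\operatorname{tr}(\rho'B^{-1}).$$

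Thus $\psi(0)\le\frac n2\log\det(I+K)+\frac{\lambda^2}2\operatorname{tr}(\rho'(I+K^{-1}))$. Finally, $\Xi_1^m$ increases to $e^{\lambda\max H}$ as $\beta\to\infty$, and monotone convergence completes the proof. ∎

### 5.2. Upper and lower bounds

For $\sigma\ge0$ and $0<p\le1$ define

$$\varphi(\sigma)=\inf_{z>0}\Big\{\Big(\alpha-1+\frac{\alpha d}z\Big)\sigma^2+\frac{\log(1+z)}\alpha\Big\},$$

$$D(\sigma,p)=pE_0^2+\Big(d-\frac54\Big)\sigma^2\Big(\frac1p-1\Big)-\varphi(\sigma).$$

**Lemma 5.2.** *We have $\varphi(0)=0$, $\varphi\le E_0^2$, and*

$$-(2\sigma+\tau)\tau\le\varphi(\sigma+\tau)-\varphi(\sigma)\le2\sqrt d\,\tau\qquad(\tau\ge0).$$

*Moreover $D\ge0$, and $D(\sigma,p)\ge c(p+\sigma)$ whenever $\sigma\le\sqrt2$.*

*Proof.* Clearly $\varphi(0)=0$ and $\varphi(\sigma)+\sigma^2$ is nondecreasing. For the upper bound on the increment, replace $z$ by $z+z'$ and use

$$\frac{(\sigma+\tau)^2}{z+z'}\le\frac{\sigma^2}z+\frac{\tau^2}{z'},\qquad\log(1+z+z')\le\log(1+z)+z'.$$

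Then minimize over $z'$.

At $z=z_0$ the expression in braces equals $E_0^2$. Its $z$-derivative there vanishes only for $\sigma=E_0$, because $f'(\ell)=0$. Hence $\varphi(\sigma)\le E_0^2$, with strict inequality for $\sigma\ne E_0$.

Next take $z=e^{p\ell}-1$. Convexity gives $f(p\ell)\le pE_0^2+(1-p)d$, and so

$$\varphi(\sigma)\le pE_0^2+\frac d{E_0^2}\sigma^2\Big(\frac1p-1\Big).$$

Since $E_0^2>2$ and $d\ge3$, it follows that $D\ge\frac14\sigma^2(1/p-1)$. The continuous function $D$ is therefore positive on $[0,\sqrt2]\times[\frac12,1]$, which proves the last claim for $p\ge\frac12$. For $p\le\frac12$ we have both $D\ge\sigma^2/(8p)$ and $D\ge2p-2\sqrt d\,\sigma$. Use the first bound if $\sigma\ge p/(2\sqrt d)$ and the second otherwise. ∎

From now until the end of Section 5.4 we assume $R\le n^\gamma$, with $\gamma$ as in Theorem 3.1. Let $F$ be the support of $\mathcal S$, with projector $P_F$. Put $s=\dim F$, $r=R-s$, and

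$$\mathcal Y=\mathcal G/\sqrt n,\qquad\Gamma(\mathcal D)=2\langle\mathcal Y,\mathcal D\rangle-\|\mathcal D\|^2 .$$

For symmetric $\mathcal T$, let $\sigma_1(\mathcal T)\ge\sigma_2(\mathcal T)\ge\cdots$ be the singular values of $P_F^\perp T_{(1)}$.

**Lemma 5.3.** *Fix $\varepsilon\in(0,1)$ and $b\ge1$. For large $n$, with probability at least $1-e^{-c\varepsilon n}$, every symmetric $\mathcal T$ of width at most $(d+1)R$ and norm at most $b\sqrt R$ satisfies*

$$\Gamma(\mathcal T)\le\sum_i\varphi(\sigma_i(\mathcal T))+\varepsilon. \tag{5.5}$$

*Proof.* Identify $F$ with the first $s$ coordinates and put $k=(d+1)R$. Each tensor in question has the form $\mathcal T_0\bullet(I_s\oplus V)$, with $\mathcal T_0$ symmetric on $\mathbb R^{s+k}$. The numbers $\sigma_i^2$ are the eigenvalues of the matrix $\rho$ associated with $\mathcal T_0$.

Fix $\mathcal T_0$. Apply Lemma 5.1 with $\lambda=\alpha\sqrt n$ and $\delta^3=d^2k/\lambda^2$. Given $z_i>0$, take $K$ diagonal in an eigenbasis of $\rho$, with entries $K_i=(1+\delta/d)z_i+\delta$. Then

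$$\frac{d+\delta}{K_i}\le\frac d{z_i},\qquad\frac{\delta^2}{K_i}\le\delta,\qquad\log(1+K_i)\le\log(1+z_i)+\delta .$$

Optimize the $z_i$ and use $\|\mathcal T_0\|^2\ge\sum\sigma_i^2$. We get

$$\frac2{\alpha n}\log\mathbb E\,e^{\lambda\max H}\le\|\mathcal T_0\|^2+\sum_i\varphi(\sigma_i)+O(b^2R\delta).$$

Here $R\delta=O((R^4/n)^{1/3})\to0$. By Markov's inequality, (5.5) holds with $\varepsilon/2$ for all $V$, except with probability $e^{-\alpha\varepsilon n/8}$.

The admissible $\mathcal T_0$ have an $n^{-d}$-net of size $\exp(O(R^d\log n))=e^{o(n)}$. Take a union bound over this net. Outside an event of probability $e^{-n}$ we have $\|\mathcal G\|\le2n^{d/2}$. Then, by Lemma 5.2, passing to the nearest net point changes both sides of (5.5) by $o(1)$. ∎

We record two consequences. Apply (5.5) to tensors of norm $\sqrt R$, and recall that $\mathcal Y$ is symmetric. This gives

$$|\langle\mathcal Y,\mathcal D\rangle|\le C\sqrt R\,\|\mathcal D\|\quad\text{for all }\mathcal D\text{ of width at most }(d+1)R, \tag{5.6}$$

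with $C$ independent of $b$. Next let $P$ be any rank-$R$ projector whose range contains $F$. By the Eckart–Young–Mirsky theorem, $\sum_{i>r}\sigma_i(\mathcal T)\le\|P^\perp T_{(1)}\|_*$. Hence Lemma 5.2 and (5.5) give

$$\Gamma(\mathcal T)\le rE_0^2+2\sqrt d\,\|P^\perp T_{(1)}\|_*+\varepsilon. \tag{5.7}$$

**Lemma 5.4.** *Fix $\varepsilon\in(0,1)$. For large $n$, with probability at least $1-e^{-c\varepsilon^2n/R}$, there is a symmetric $\mathcal T_*$ supported in $F^\perp$, of width at most $r$, with $\Gamma(\mathcal T_*)\ge rE_0^2-\varepsilon$.*

*Proof.* Assume $r\ge1$. Restrict $\mathcal G$ to $F^\perp$, which has dimension $n'=n-s$. Let $M(\mathcal G)=\max\langle\mathcal G,x^{\otimes d}\rangle$ over unit vectors $x\in F^\perp$, and put $\eta=\log n/\sqrt n$.

Apply Lemma 5.1 in dimension $n'$ with no fixed coordinates, $k=1$, $K=z_0$, $\lambda=\alpha E_0\sqrt{n'}$ and $\delta\to0$. It gives

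$$\mathbb P(M\ge E_0\sqrt{n'}+x)\le e^{-\lambda x}.$$

Let $\Phi$ be the standard normal distribution function. Since $M$ is convex, $u\mapsto\Phi^{-1}(\mathbb P(M\le u))$ is concave by Ehrhard's inequality [9]; this use of it follows [19]. The function is at most $0$ at $E_0\sqrt{n'}-C\eta$ by (2.3), and at least $1$ at $E_0\sqrt{n'}+C\eta$. Concavity gives a Gaussian lower tail on the scale $\eta$. Therefore

$$\mathbb E(M-E_0\sqrt{n'})^2=O(\eta^2).$$

Almost everywhere, $\nabla M=x^{\otimes d}$ for a maximizer $x$. Let $q(u)$ be the expected inner product of $\nabla M$ at two copies of $\mathcal G$ with correlation $u$. The Hermite expansion shows that $q$ is nonnegative and nondecreasing on $[0,1]$, with $\int_0^1q=\operatorname{Var}M$ (see [5]). Thus $q(1-t)=O(\eta^2/t)$.

Take independent copies $\mathcal G_1,\dots,\mathcal G_r$ of $\mathcal G$. Let $x_i$ be a maximizer for $\sqrt{1-t}\,\mathcal G+\sqrt t\,\mathcal G_i$, and put $\mathcal T=E_0\sum_ix_i^{\otimes d}$. Then

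$$\mathbb E\langle\mathcal G,x_i^{\otimes d}\rangle=\sqrt{1-t}\,\mathbb EM,\qquad\mathbb E\langle x_i,x_l\rangle^d=q(1-t)\quad(i\neq l).$$

With $t=\sqrt R\,\eta$ we obtain

$$\mathbb E\,\Gamma(\mathcal T)\ge rE_0^2-O(Rt+R^2\eta^2/t+R^2\log n/n)=rE_0^2-o(1).$$

The maximum of $\Gamma$ over all tensors allowed in the lemma is $\Lambda^2$, where $\Lambda$ is the maximum of $\langle\mathcal Y,\cdot\rangle$ over those of unit norm. As a function of $\mathcal G$, $\Lambda$ is $n^{-1/2}$-Lipschitz. Hence $(\mathbb E\Lambda)^2\ge\mathbb E\Lambda^2-1/n\ge rE_0^2-o(1)$, and Gaussian concentration proves the claim. ∎

### 5.3. Two deterministic lemmas

**Lemma 5.5.** *Let $\mathcal D\in\tilde U_1\otimes\dots\otimes\tilde U_d$, where each $\tilde U_j$ has dimension $R$ and contains $F$. Put $\mathcal T=\operatorname{sym}\mathcal D$. There are numbers $p_i\in(0,1]$, one for each nonzero $\sigma_i=\sigma_i(\mathcal T)$, such that*

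$$\sum_ip_i\le r,\qquad\sum_i\sigma_i^2\Big(\frac1{p_i}-1\Big)\le\frac{\|\mathcal D-\mathcal T\|^2}{d-1}.$$

*Proof.* Let $\Pi_j$ symmetrize all modes except $j$. The operator $\frac1d\sum_j\Pi_j$ commutes with all permutations of the modes. Among the irreducible representations of the symmetric group, only the trivial and the standard one contain a nonzero vector fixed by a point stabilizer. In the standard representation, of dimension $d-1$, these vectors form a line. By Schur's lemma, $\frac1d\sum_j\Pi_j$ acts as $1$, $1/(d-1)$ and $0$ on the trivial, standard and remaining components, respectively.

By (2.1), the matrices $D_{(j)}\Pi$ have mean $T_{(1)}$. Therefore

$$\frac1d\sum_j\|D_{(j)}\Pi-T_{(1)}\|^2=\frac1d\sum_j\|\Pi_j\mathcal D\|^2-\|\mathcal T\|^2\le\frac{\|\mathcal D-\mathcal T\|^2}{d-1}.$$

Put $B_j=P_F^\perp D_{(j)}\Pi$. Multiplication by $P_F^\perp$ does not increase the left side, so

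$$\frac1d\sum_j\|B_j\|^2-\sum_i\sigma_i^2\le\frac{\|\mathcal D-\mathcal T\|^2}{d-1}.$$

Let $u_i,v_i$ be the singular vectors of $P_F^\perp T_{(1)}$. Let $P_j'$ be the rank-$r$ projector onto $\tilde U_j\cap F^\perp$, and put $p_i=\frac1d\sum_j\|P_j'u_i\|^2$. Then $\sum p_i\le r$. Since $B_j=P_j'B_j$,

$$\sigma_i^2=\Big(\frac1d\sum_j\langle P_j'u_i,B_jv_i\rangle\Big)^2\le p_i\cdot\frac1d\sum_j\|B_jv_i\|^2 .$$

Divide by $p_i$ and sum over $i$. ∎

Given $(P_1,\dots,P_d)$ and a set $J$ of modes, we say that $\mathcal Z$ has *type $J$* if it is supported in $U_1+\dots+U_d$, its mode-$j$ vectors lie in $U_j^\perp$ for $j\in J$, and they lie in $U_j$ for $j\notin J$.

**Lemma 5.6.** *Let $\mathcal A$ be symmetric, let $(P_1,\dots,P_d)$ be stationary, and put $\mathcal X=\mathcal A\bullet(P_1,\dots,P_d)$. Suppose that $\|P_1-P_2\|_2\le\eta<1$ and that the $R$th singular values of $X_{(1)}$ and $X_{(2)}$ are at least $\sigma>0$. Suppose also that*

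$$\langle\mathcal A,\mathcal Z\rangle\le a_1\|Z_{(j)}\|_*\qquad\text{for }\mathcal Z\text{ of type }\{j\},\ j=1,2,$$

$$\langle\mathcal A,\mathcal Z\rangle\le a_2\max_{j=1,2}\|Z_{(j)}\|_*\qquad\text{for }\mathcal Z\text{ of type }\{1,2\}.$$

*Put $\sigma'=(1-\eta^2)\sigma$. If $2a_1^2/\sigma'^2+a_2/\sigma'<1$, then $P_1=P_2$.*

*Proof.* Let $\mathcal X'$ be $\mathcal X$ with its first two modes exchanged, and put $\mathcal C=\mathcal X'\bullet_1P_1\bullet_2P_2$. Since $\eta<1$, $U_2$ is the graph of a map $\Theta_1:U_1\to U_1^\perp$, and $U_1$ is the graph of a map $\Theta_2:U_2\to U_2^\perp$. We have the orthogonal decomposition

$$\mathcal X'-\mathcal X=(\mathcal C-\mathcal X)+\mathcal C\bullet_1\Theta_1+\mathcal C\bullet_2\Theta_2+\mathcal C\bullet_1\Theta_1\bullet_2\Theta_2 .$$

Let $w,u,v$ be the norms of the first three terms. The $R$th singular values of $C_{(1)}$ and $C_{(2)}$ are at least $\sigma'$. Hence $\|\Theta_1\|\le u/\sigma'$ and $\|\Theta_2\|\le v/\sigma'$.

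Symmetry of $\mathcal A$ gives $\|\mathcal A-\mathcal X'\|=\|\mathcal A-\mathcal X\|$, that is,

$$\|\mathcal X'-\mathcal X\|^2=2\langle\mathcal A-\mathcal X,\mathcal X'-\mathcal X\rangle .$$

The first term of the decomposition is orthogonal to $\mathcal A-\mathcal X$, and the other three are orthogonal to $\mathcal X$. By (2.2), $\langle\mathcal A,\mathcal C\bullet_j\Theta_j\rangle=\langle\mathcal A,(\mathcal C-\mathcal X)\bullet_j\Theta_j\rangle$. Using $\|MN\|_*\le\|M\|\,\|N\|$, we conclude that

$$w^2+u^2+v^2\le\frac{2a_1w(u+v)+2a_2uv}{\sigma'}\le w^2+\Big(\frac{2a_1^2}{\sigma'^2}+\frac{a_2}{\sigma'}\Big)(u^2+v^2).$$

Thus $u=0$, so $\Theta_1=0$ and $U_1=U_2$. ∎

### 5.4. Proof of Theorem 3.1

Divide $\mathcal A$ and $\mathcal S$ by $\sqrt n$, so that $\mathcal A=\mathcal S+\mathcal Y$. Let $\varepsilon$ be a small constant, to be fixed at the end in terms of $d$ alone. We may assume that the smallest nonzero singular value $\tau$ of $S_{(1)}$ is at least $R^{3/2}/\varepsilon$, with $\tau=\infty$ if $\mathcal S=0$. We work on the events of Lemmas 5.3 and 5.4, with $b$ large in terms of $d$.

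Consider a stationary tuple whose value is within $\varepsilon$ of the maximum. Put $\mathcal X=\mathcal A\bullet(P_1,\dots,P_d)$ and $\mathcal D=\mathcal X-\mathcal S$. The value of $g$ differs from $\Gamma(\mathcal D)=\|\mathcal Y\|^2-\|\mathcal A-\mathcal X\|^2$ by a constant.

*Step 1: removal of the signal.* Let $B$ be the projector onto the row space of $S_{(1)}$, which consists of symmetric tensors of order $d-1$ on $F$. Let $L$ be the sum of the mutually orthogonal spaces

$$L_j=\{\mathcal Z:Z_{(j)}=P_F^\perp Z_{(j)}B\},\qquad j=1,\dots,d.$$

Write $\mathcal Z_L$ for the projection of $\mathcal Z$ onto $L$. This projection commutes with permutations of the modes. It preserves every product of subspaces containing $F$, and it satisfies

$$P_F^\perp(\mathcal Z-\mathcal Z_L)_{(j)}=P_F^\perp Z_{(j)}(I-B). \tag{5.8}$$

If $\mathcal S=0$, then $L=0$ and much of this step is void.

The tensor $\mathcal Y_L$ has width at most $2s$, so $\|\mathcal Y_L\|=O(\sqrt R)$ by (5.6). With $\Theta=P_F^\perp Y_{(1)}S_{(1)}^\dagger$ we have $\sum_j\mathcal S\bullet_j\Theta=\mathcal Y_L$ and $\|\Theta\|\le\|\mathcal Y_L\|/\tau$. Hence

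$$\|\mathcal S\bullet(I+\Theta)-\mathcal S-\mathcal Y_L\|=O(R/\tau)=O(\varepsilon/\sqrt R).$$

The tensor $\mathcal S\bullet(I+\Theta)+\mathcal T_*$ is an admissible approximation, and $\mathcal T_*\perp L$. Comparing with it and using (5.6), we get

$$\Gamma(\mathcal D)\ge\|\mathcal Y_L\|^2+rE_0^2-O(\varepsilon). \tag{5.9}$$

In particular, (5.6) gives $\|\mathcal D\|=O(\sqrt R)$.

Since $\mathcal S\bullet_jP_j^\perp=-\mathcal D\bullet_jP_j^\perp$, we have $\|P_j^\perp P_F\|\le\theta:=\|\mathcal D\|/\tau=O(\varepsilon/R)$. Thus $\tilde U_j=F\oplus(U_j\cap F^\perp)$ has dimension $R$, and its projector satisfies $\|\tilde P_j-P_j\|\le\sqrt2\,\theta$. Now

$$\mathcal D=\mathcal D\bullet(P_1,\dots,P_d)-\sum_j\mathcal S\bullet(P_1,\dots,P_{j-1},P_j^\perp,I,\dots,I).$$

The first term is within $O(\theta\|\mathcal D\|)$ of $\mathcal D\bullet(\tilde P_1,\dots,\tilde P_d)$. The $j$th summand is within $O(\theta\|\mathcal D\|)$ of $\mathcal S\bullet_j(P_F^\perp P_j^\perp)\in L$. Consequently,

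$$\mathcal D=\mathcal D'+\mathcal D''+\mathcal E,\qquad\mathcal D'\in(\tilde U_1\otimes\dots\otimes\tilde U_d)\cap L^\perp,\quad\mathcal D''\in L,\quad\|\mathcal E\|=O(\varepsilon/\sqrt R).$$

All these tensors are supported in $F+\sum_jU_j$, which has dimension at most $(d+1)R$. By (5.6), dropping $\mathcal E$ changes $\Gamma$ by $O(\varepsilon)$. So (5.9) becomes

$$\Gamma(\mathcal D')-\|\mathcal Y_L-\mathcal D''\|^2\ge rE_0^2-O(\varepsilon). \tag{5.10}$$

*Step 2: approximate symmetry.* Put $\mathcal T=\operatorname{sym}\mathcal D'$, $\mathcal N=\mathcal D'-\mathcal T$ and $\sigma_i=\sigma_i(\mathcal T)$. Then $\Gamma(\mathcal D')=\Gamma(\mathcal T)-\|\mathcal N\|^2$. By (5.5), Lemma 5.5 and the definition of $D$,

$$\Gamma(\mathcal D')\le E_0^2\sum_ip_i-\sum_iD(\sigma_i,p_i)-\frac{\|\mathcal N\|^2}{4(d-1)}+\varepsilon .$$

Together with (5.10) and Lemma 5.2, this shows that the four nonnegative quantities

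$$\|\mathcal N\|^2,\qquad\|\mathcal Y_L-\mathcal D''\|^2,\qquad r-\sum_ip_i,\qquad\sum_{\sigma_i\le\sqrt2}(p_i+\sigma_i)$$

are all $O(\varepsilon)$. Since $p_i\le1$, at least $r$ of the $\sigma_i$ exceed $\sqrt2$. On the other hand $\sigma_{r+1}\le\|\mathcal N\|$, because $P_F^\perp D'_{(1)}$ has rank at most $r$. So exactly $r$ of them exceed $\sqrt2$, and the others sum to $O(\varepsilon)$.

Let $P$ project onto the sum of $F$ and the span of the first $r$ left singular vectors of $P_F^\perp T_{(1)}$. From $\|\tilde P_j^\perp T_{(j)}\|\le\|\mathcal N\|$ we get $\|\tilde P_j^\perp P\|\le\|\mathcal N\|/\sqrt2$. We have now shown that

$$\|P_j-P\|=O(\sqrt\varepsilon),\qquad\|P^\perp T_{(1)}\|_*=O(\varepsilon),\qquad\|\mathcal D-\mathcal Y_L-\mathcal T\|=O(\sqrt\varepsilon). \tag{5.11}$$

*Step 3: singular values of $\mathcal X$.* Let $u=u_F+u'$ be a unit vector in the range of $P$, with $u_F\in F$ and $u'\perp F$. If $\|u_F\|\ge(\|\mathcal D\|+2)/\tau$ and $u_F\neq0$, then $\|u^TX_{(j)}\|\ge2$. Otherwise $\|u_F\|=O(\varepsilon/R)$. In that case $S_{(j)}(I-B)=0$ and (5.8) give

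$$\|u^TX_{(j)}\|\ge\|u^TD_{(j)}(I-B)\|\ge\|u'^TD'_{(j)}\|-O(\varepsilon)\ge\sqrt2-O(\sqrt\varepsilon).$$

Hence the $R$th singular value of every $X_{(j)}$ is at least $\sqrt2-O(\sqrt\varepsilon)$.

*Step 4: the residual.* Let $\mathcal Z$ have unit norm and type $\{1\}$, $\{2\}$ or $\{1,2\}$. Put $\mathcal W=\operatorname{sym}(\mathcal Z-\mathcal Z_L)$. Since $\mathcal Z\perp\mathcal X$ and $\mathcal T\perp L$, (5.11) gives

$$\langle\mathcal A,\mathcal Z\rangle=\langle\mathcal Y-\mathcal D,\mathcal Z\rangle=\langle\mathcal Y-\mathcal T,\mathcal W\rangle+O(\sqrt\varepsilon).$$

Apply (5.7) to $\mathcal T+\sqrt\varepsilon\,\mathcal W$. Its left side is

$$\Gamma(\mathcal T)+2\sqrt\varepsilon\,\langle\mathcal Y-\mathcal T,\mathcal W\rangle-\varepsilon\|\mathcal W\|^2,$$

and $\Gamma(\mathcal T)\ge rE_0^2-O(\varepsilon)$ by (5.10). Using (5.11), and then (5.8) and (2.1), we obtain

$$\langle\mathcal A,\mathcal Z\rangle\le\sqrt d\,\|P^\perp W_{(1)}\|_*+O(\sqrt\varepsilon)\le\frac1{\sqrt d}\sum_j\|P^\perp Z_{(j)}\Pi\|_*+O(\sqrt\varepsilon).$$

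A mode $j$ outside the type of $\mathcal Z$ contributes at most $\|P^\perp P_j\|=O(\sqrt\varepsilon)$. Also $1=\|\mathcal Z\|\le\|Z_{(j)}\|_*$. Thus the first residual bound of Lemma 5.6 holds with $a_1=d^{-1/2}+O(\sqrt\varepsilon)$.

For type $\{1,2\}$, the rows of $Z_{(1)}$ lie in $U_2^\perp\otimes U_3\otimes\dots\otimes U_d$. We have

$$\|\Pi(P^\perp\otimes P\otimes\dots\otimes P)\|_2^2\le\frac1{d-1},$$

because only permutations fixing the first position contribute to the quadratic form of $\Pi$ on the range of this product. By (5.11),

$$\|Z_{(1)}\Pi\|_*\le\big((d-1)^{-1/2}+O(\sqrt\varepsilon)\big)\|Z_{(1)}\|_*,$$

and the same holds for $Z_{(2)}$. Thus the second residual bound holds with $a_2=2/\sqrt{d(d-1)}+O(\sqrt\varepsilon)$.

*Step 5: exact symmetry.* Take $\eta=O(\sqrt\varepsilon)$ and $\sigma=\sqrt2-O(\sqrt\varepsilon)$ in Lemma 5.6. Then

$$\frac{2a_1^2}{\sigma'^2}+\frac{a_2}{\sigma'}\le\frac1d+\sqrt{\frac2{d(d-1)}}+O(\sqrt\varepsilon)\le0.92+O(\sqrt\varepsilon).$$

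Fix $\varepsilon$ so that this is less than $1$. Then $P_1=P_2$, and the same argument applies to every pair of modes. This proves (a).

By (a), the best approximations are exactly the nearest points to $\mathcal A$ in the closed set of symmetric tensors of width at most $R$. The nearest point in a closed set is unique wherever the squared distance is differentiable, which is almost everywhere. Since $\mathcal A$ has a density on the symmetric tensors, (b) follows. ∎

### 5.5. Proof of Theorem 3.2

For symmetric matrices $M_j$ put $q(M_1,\dots,M_d)=\langle\mathcal G,\mathcal G\bullet(M_1,\dots,M_d)\rangle$. This form is symmetric and multilinear, and it agrees with $g$ on projectors. We claim that, with the stated probability,

$$q(\Delta,\Delta,P_3,\dots,P_d)\ge\frac{R^{d-2}}{2\,d!}\|\Delta\|^2,\qquad\Delta=P_1-P_2, \tag{5.12}$$

for all admissible $R$ and all rank-$R$ projectors $P_1,\dots,P_d$.

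The expectation of the left side is the average, over all permutations of the modes, of the product of the traces along the cycles. The transposition $(1\,2)$ contributes $R^{d-2}\|\Delta\|^2$. A permutation fixing $1$ or $2$ contributes zero, since $\operatorname{tr}\Delta=0$. Every other permutation contributes at most $R^{d-3}\|\Delta\|^2$ in absolute value:

- If $1$ and $2$ share a cycle, its trace is bounded by $\|\Delta\|^2$, and there are at most $d-3$ other cycles.
- Otherwise their two cycles each have trace bounded by $\sqrt R\,\|\Delta\|$, and there are at most $d-4$ other cycles.

So the expectation is at least $(R^{d-2}/d!-R^{d-3})\|\Delta\|^2$.

Put $k=\min(R,n-R)$. Let $\mathcal K$ and $\mathcal K_2$ be the sets of symmetric matrices of rank at most $2k$ in the unit balls of $\|\cdot\|$ and $\|\cdot\|_2$, respectively. For $\Delta\ne0$ we have $\Delta/\|\Delta\|\in\mathcal K$. If $R\le n/2$, then $P_j\in\mathcal K_2$. Otherwise $P_j\in I-\mathcal K_2$ and $\|I\|\le\sqrt{2R}$. By multilinearity, it suffices to bound $q-\mathbb Eq$ when the first two arguments range over $\mathcal K$ and each other argument either ranges over $\mathcal K_2$ or equals $I$.

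For fixed arguments, the Hanson–Wright inequality [20] gives

$$|q-\mathbb Eq|\le C\big(R^{(d-2)/2}\sqrt x+x\big)$$

with probability at least $1-2e^{-x}$. Both sets have $1/(4d)$-nets, in their own norms, of size $e^{Cnk}$. The difference between a point and its nearest net point is $1/(4d)$ times a sum of two members of the same set. Hence the supremum of $|q-\mathbb Eq|$ is at most twice its maximum on the nets.

Take $x=C'nk$ and a union bound over the nets, the positions of $I$, and the ranks. The supremum is then $O(R^{(d-2)/2}\sqrt{nk}+nk)$. If the constant in the theorem is large enough, this is at most $R^{d-2}/(4\,d!)$, and also $R\ge4\,d!$. This proves (5.12).

At a fixed point of HOOI, neither $q(P_1,P_1,P_3,\dots)$ nor $q(P_2,P_2,P_3,\dots)$ exceeds $q(P_1,P_2,P_3,\dots)$. So the left side of (5.12) is nonpositive, and $P_1=P_2$. The same holds for every pair of modes, which proves (a).

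For (b), let $P\mapsto P'$ be a step of symmetric HOOI. Put $\Delta=P'-P$ and $P_t=P+t\Delta$. The function $t\mapsto q(P_t,\dots,P_t)$ has nonnegative derivative at $0$, by the choice of $P'$. By (5.12) and multilinearity, its second derivative on $[0,1]$ is at least $c\|\Delta\|^2$. Each step therefore increases the objective by at least $c\|\Delta\|^2/2$.

Moreover, $P'$ is stationary for $q(\cdot,P,\dots,P)$. So the Riemannian gradient of the objective at $P'$ is bounded by $\|\Delta\|$ times a constant depending on $\mathcal G$. For a polynomial on a compact algebraic manifold, this sufficient increase and this gradient bound imply convergence of the iterates [1, Theorem 2.9]. By continuity, the limit is a fixed point. ∎

## 6. Conclusions

For Gaussian symmetric tensors of order $d\ge3$ and ranks $R\le n^\gamma$ with $\gamma<1/\max(d,4)$, the best low multilinear rank approximation is symmetric with high probability. This remains true after adding a sufficiently strong symmetric signal of multilinear rank at most $R$. In this setting, restricting the search to one subspace, as symmetry-preserving algorithms do, does not change the optimum. For pure noise with $d\ge4$ and $R^{d-2}\ge Cn\min(R,n-R)$, with high probability all fixed points of HOOI are symmetric and symmetric HOOI converges.

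The results are probabilistic and make no claim about every symmetric tensor. They leave open the ranks not covered by the two theorems, signals weaker than those in Theorem 3.1, and non-Gaussian noise.

## REFERENCES

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[2] A. Auffinger, G. Ben Arous, and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math., 66 (2013), pp. 165–201.

[3] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[4] E. Begović Kovač and D. Kressner, *Structure-preserving low multilinear rank approximation of antisymmetric tensors*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 967–983.

[5] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.

[6] W.-K. Chen and A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys., 350 (2017), pp. 129–173.

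[7] S. Dartois and B. McKenna, *Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement*, arXiv:2404.03627, 2024.

[8] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[9] A. Ehrhard, *Symétrisation dans l'espace de Gauss*, Math. Scand., 53 (1983), pp. 281–301.

[10] S. Friedland, *Best rank one approximation of real symmetric tensors can be chosen symmetric*, Front. Math. China, 8 (2013), pp. 19–40.

[11] S. Friedland, *Remarks on the symmetric rank of symmetric tensors*, arXiv:1505.00860, 2015.

[12] S. Ghirlanda and F. Guerra, *General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity*, J. Phys. A, 31 (1998), pp. 9149–9155.

[13] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys., 233 (2003), pp. 1–12.

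[14] M. Ishteva, P.-A. Absil, and P. Van Dooren, *Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 651–672. We refer to the preprint version.

[15] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 863–884.

[16] O. Mickelin and S. Karaman, *Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric*, arXiv:1906.06407, 2019.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[18] D. Panchenko, *Free energy in the mixed p-spin models with vector spins*, Ann. Probab., 46 (2018), pp. 865–896.

[19] G. Paouris and P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab., 46 (2018), pp. 1441–1454.

[20] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab., 18 (2013), no. 82.

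[21] B. Savas and L.-H. Lim, *Quasi-Newton methods on Grassmannians and multilinear approximations of tensors*, SIAM J. Sci. Comput., 32 (2010), pp. 3352–3393.

[22] M. Stojnic, *Lifting/lowering Hopfield models ground state energies*, arXiv:1306.3975, 2013.

[23] E. Subag and O. Zeitouni, *The extremal process of critical points of the pure p-spin spherical spin glass model*, Probab. Theory Related Fields, 168 (2017), pp. 773–820.

[24] T. Szwagier, X. Mai, and J. H. de Morais Goulart, *A random matrix analysis of symmetric tensor unfolding*, arXiv:2611.05137, 2026.
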